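# THE PARAMETER RANGE OF A DOUBLE INERTIAL METHOD FOR FINITE FAMILIES OF MAPPINGS CHARACTERIZES HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel and Shukla proved that a double inertial Mann-type extragradient method converges weakly for finite families of quasi-nonexpansive mappings in Hilbert spaces. We show that, with their range of parameters, this theorem holds in no other real Banach space $X$ of dimension at least two, even when the variational inequality is absent. If the norm of $X$ is not induced by an inner product, then there are admissible constant parameters and finitely many rank-one linear strict contractions for which an orbit grows exponentially. More precisely, fix inertial parameters $0<\mu<1$ and $\mu\le\lambda\le1$. Let $\beta_X$ be the threshold below which every constant relaxation gives convergence for all finite families of linear strict contractions of $X$. This threshold lies between two explicit numbers. It equals the upper one if and only if $X$ is a Hilbert space. It exceeds the lower one if and only if the Bregman distance of the squared norm is symmetric up to a constant factor. Neither characterization assumes smoothness or strict convexity.

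*2020 Mathematics Subject Classification:* 47H09, 47J26, 46C15, 46B20.

*Key words and phrases:* Double inertial method, Quasi-nonexpansive mapping, Inner product space, Bregman distance.

## 1. Introduction

Many equilibrium models ask for a point that solves a variational inequality and also satisfies several fixed point constraints. Let $\mathcal E$ be a nonempty closed convex subset of a real Hilbert space, and let $G,\Phi_1,\dots,\Phi_m$ be self-mappings of that space. The problem is to find $x^*\in\mathcal E$ such that

$$\langle G(x^*),x-x^*\rangle\ge0\quad\forall x\in\mathcal E,\qquad \Phi_i(x^*)=x^*\quad(1\le i\le m).\tag{1}$$

The inequality is commonly treated by the extragradient steps of Korpelevich [13] or Tseng [21], and the constraints by Mann steps.

Such steps are often combined with the inertial extrapolation of Polyak [19]. Alvarez and Attouch [1] proved that the proximal point method tolerates nondecreasing inertia bounded by a constant less than $1/3$. Inertial Mann iterations in Hilbert spaces were studied further in [14, 15]. Cortild and Peypouquet [5] allowed two inertial parameters and tested the sharpness of their condition on plane rotations.

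Recently, building on Singh and Chandok [20], Patel and Shukla [18] proved weak convergence of a double inertial method for (1), in which quasi-nonexpansive mappings $\Phi_i$ are applied cyclically. When $G=0$, $\mathcal E$ is the whole space and the parameters are constant, their method reads

$$x_{n+1}=(1-\beta)\big(x_n+\mu(x_n-x_{n-1})\big)+\beta\,\Phi_{i(n)}\big(x_n+\lambda(x_n-x_{n-1})\big).\tag{2}$$

Their conditions (C4)–(C6) then become

$$0\le\mu<\lambda\le1,\qquad 0<\beta<\beta_P(\mu):=\frac{(1-\mu)^2}{2+(1-\mu)^2}.\tag{3}$$

Here we read the symbol $\theta_1$ in (C5) as $\lambda_1$, as the proof in [18] does. Iteration (2) makes sense in every Banach space, and the usual theory of the Mann iteration extends well beyond Hilbert spaces. We therefore ask to which spaces the theorem of [18] can be extended.

The closest earlier results on non-Euclidean norms come from other areas. Boundedness of multistep methods in arbitrary norms is obtained by rewriting them with nonnegative coefficients, and the resulting restrictions are also necessary [9, 10]. The necessity of the $\ell_1$ small-gain condition in control theory [6] is a related fact. Dispersive difference schemes can be stable in $L_2$ and unstable in $L_p$ for $p\ne2$ [4]. The cause is a third-order term that is not dominated by a second-order one, and the same mechanism appears in our proof. These results concern all norms at once, or particular function spaces. We consider an arbitrary given space, which may be a plane with a nearly Euclidean norm. As in the study of the heavy-ball method in [8], our counterexamples are built from cycles.

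Let $\dim X\ge2$, $0<\mu<1$ and $\mu\le\lambda\le1$. Let $\beta_X(\mu,\lambda)$ be the relaxation threshold of (2) for finite families of linear strict contractions of $X$. Standard arguments give an explicit lower bound $\beta_0$ valid in all spaces, and the explicit value $\beta_H$ in Hilbert spaces. Our contributions, which to our knowledge are new, are the following.

1. If $X$ is not a Hilbert space, then $\beta_X<\beta_H$. Moreover, for every $\mu$ close enough to $1$, divergence occurs inside the range (3) (Theorem 3.7).
2. Consequently, convergence for all such families on the range (3) characterizes Hilbert spaces. So does convergence for $\beta=1/2$ and all $\mu=\lambda<1/3$ (Corollary 3.8).
3. We have $\beta_X>\beta_0$ exactly when the Bregman distance of $\frac12\|\cdot\|^2$ is symmetric up to a constant factor. If such a space is reflexive and has Opial's property, then (2) also converges weakly for some $\beta>\beta_0$, for all demiclosed quasi-nonexpansive families with a common fixed point (Theorem 3.9).

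Section 2 contains the definitions and four lemmas. The main theorems are proved in Section 3, and Section 4 applies them to concrete spaces.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with $\dim X\ge2$. We call $X$ a Hilbert space if its given norm is induced by an inner product. We use the following terms.

1. A mapping $\Phi:X\to X$ is *quasi-nonexpansive* if $\|\Phi x-x^\dagger\|\le\|x-x^\dagger\|$ for all $x\in X$ and all fixed points $x^\dagger$.
2. $I-\Phi$ is *demiclosed at zero* if $w_n\rightharpoonup w$ and $w_n-\Phi w_n\to0$ imply $\Phi w=w$.
3. $X$ has *Opial's property* [17] if $w_n\rightharpoonup w$ and $w'\ne w$ imply $\liminf\|w_n-w\|<\liminf\|w_n-w'\|$.
4. A pair $(u,f)\in X\times X^*$ is a *norming pair* if $\|u\|=\|f\|=f(u)=1$.
5. $X$ is *quasi-symmetric* if there is $C_0\ge1$ such that all norming pairs $(u,f)$ and $(u',f')$ satisfy
$$1-f(u')\le C_0\big(1-f'(u)\big).$$

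Symmetry conditions of the last kind are classical in the theory of inner product spaces [2]. By (13) below, quasi-symmetry is the approximate symmetry of the Bregman distance studied in [12, 16], for the function $\frac12\|\cdot\|^2$.

A *triple* will always mean $(\mu,\lambda,\beta)$ with $0<\mu<1$, $\mu\le\lambda\le1$ and $0<\beta<1$. For a triple, put

$$b=(1-\beta)\mu,\qquad \alpha=b+\beta\lambda\in(0,1),\qquad a=\frac{1-\alpha}{\beta},$$

$$P(w)=\beta w(1+\lambda-\lambda w),\qquad Q(w)=(1-w)(1-bw)+\beta w,\qquad H(w)=\frac{P(w)}{Q(w)}=\sum_{k\ge1}h_kw^k.$$

We write $(h*z)_n=\sum_{k\ge1}h_kz_{n-k}$ and $M_j=\sum_kh_k(1-k/a)^j$. Since $Q-P=(1-w)(1-\alpha w)$, we have

$$\frac1{1-H(w)}=1+\frac{P(w)}{(1-w)(1-\alpha w)}.\tag{4}$$

Next, let

$$\begin{aligned}\Delta&=(1-b)^2-\beta(1+b)-\beta^2\lambda(1+\lambda)\\&=(1-\mu)^2-\beta(1-\mu+2\mu^2)-\beta^2(\lambda-\mu)(1+\lambda+\mu).\end{aligned}\tag{5}$$

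As a function of $\beta\in[0,1]$, $\Delta$ decreases strictly from $(1-\mu)^2$ to $-\lambda(1+\lambda)$. Its zero is denoted by $\beta_H(\mu,\lambda)$. Finally, put

$$\tau=\max\Big\{\frac{2\mu}{1+\mu},\frac{\lambda}{1+\lambda}\Big\},\qquad \beta_0(\mu,\lambda)=1-\frac{\tau^2}{(1+\mu)\tau-\mu}\in(0,1).$$

For $\mu\ge1/3$ this gives $\beta_0=(1-\mu)^2/(1+\mu)^2$.

**Lemma 2.1.** *The following hold for every triple.*

1. *The $h_k$ depend continuously on the triple and decay geometrically, locally uniformly in the triple. Moreover $M_0=1$ and $M_1=0$.*
2. *If $|w|=1$, then $|Q(w)|^2-|P(w)|^2=|1-w|^2\big(\Delta+b|1-w|^2\big)$.*
3. *If $\Delta=0$, then $a>1$. In general,*
$$M_2=\frac{\Delta}{(1-\alpha)^2},\qquad M_3=\Big(1-\frac1a\Big)\Big(1+\frac{3\lambda+1}{a}\Big)-3\Big(1+\frac\lambda a\Big)M_2 .$$
4. *If $\beta\le\beta_0$, then all $h_k$ are positive. If $\beta>\beta_0$, then some $h_k$ is negative.*

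*Proof.* (1) We have $Q(w)=(1-t_1w)(1-t_2w)$, where $t_1,t_2$ are the roots of

$$\chi(t)=t^2-(1-\beta)\big((1+\mu)t-\mu\big).$$

Non-real roots have modulus $\sqrt b<1$. Real roots lie in $(0,1)$, because their sum is positive, their product is $b\in(0,1)$, and $\chi(1)=\beta>0$. This gives the decay, and continuity is clear. From $1-H=(1-w)(1-\alpha w)/Q$ we get $H(1)=1$ and $H'(1)=a$.

(2) Let $y=|1-w|^2$. The real part of $Q(w)/w$ is $\beta-(1+b)y/2$, and the square of its imaginary part is $(1-b)^2(y-y^2/4)$. Also $|P(w)|^2=\beta^2(1+\lambda(1+\lambda)y)$. Subtracting gives the identity.

(3) The second and third derivatives of $\log H(e^s)$ at $s=0$ are $a^2M_2$ and $-a^3M_3$. We have

$$\log H(e^s)=\log(1+\lambda-\lambda e^s)-\log\frac{e^{-s}-(1+b-\beta)+be^s}{\beta}.$$

With $A=(1-b)/\beta=a+\lambda$ and $A'=(1+b)/\beta$, differentiation gives

$$a^2M_2=A^2-A'-\lambda(1+\lambda),\qquad -a^3M_3=A-3AA'+2A^3-\lambda(1+\lambda)(1+2\lambda).$$

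The first expression equals $\Delta/\beta^2$. It also equals $(a-1)(a+2\lambda)-2b/\beta$, so $\Delta=0$ forces $a>1$. Eliminating $A'$ from the second expression gives

$$a^3M_3=a(a-1)(a+3\lambda+1)-3(a+\lambda)a^2M_2.$$

(4) The number $\chi(\tau)$ has the sign of $\beta-\beta_0$. Put $t_0=\lambda/(1+\lambda)$. If $\beta\le\beta_0$, the roots are real, say $t_1\le t_2$, and $t_0\le\tau\le t_2$. Then

$$H(w)=\beta(1+\lambda)\frac{w}{1-t_1w}\Big(1+\frac{(t_2-t_0)w}{1-t_2w}\Big),$$

so all $h_k$ are positive.

Now let $\beta>\beta_0$. If the roots are not real, then $H$ has poles but no real pole. By Pringsheim's theorem some $h_k$ is negative. If the roots are real, then $(1-\beta)(1+\mu)^2\ge4\mu$, which says that $\chi(2\mu/(1+\mu))\le0$. Since $\chi(\tau)>0$, we get $\tau=t_0>t_2$. The series of $H$ therefore converges at $1/t_0$, and its sum there is $0$. As $h_1>0$, some $h_k$ is negative. □

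For an $m$-periodic real sequence $g$, write $\langle g\rangle=\frac1m\sum_{n=1}^mg_n$ and $\|g\|_2=\langle g^2\rangle^{1/2}$.

**Lemma 2.2.** *Let $W\ge\sum_k|h_k|(1+k/a)^4$. Let the numbers $D_{n,k}\in[0,2]$ $(n\in\mathbb Z,\ k\ge1)$ be $m$-periodic in $n$, and put*

$$L=\sum_kh_k\langle D_{\cdot,k}\rangle,\qquad E=\sum_k|h_k|\langle D_{\cdot,k}^2\rangle,\qquad N=\max_n\sum_k|h_k|D_{n,k}.$$

*Suppose that*

$$2N+\frac ma\sqrt{WE}\le\frac13\qquad\text{and}\qquad L+300W^2E<0.\tag{6}$$

*Then there is a positive $m$-periodic sequence $r$ with $\sum_kh_k(1-D_{n,k})r_{n-k}>r_n$ for all $n$.*

*Proof.* For $|w|=1$, $w\ne1$, the last term of (4) has modulus at most $3/(a|1-w|)$. By the discrete Fourier transform, for each $m$-periodic $g$ the equation $v-h*v=g-\langle g\rangle$ has a unique $m$-periodic solution $v=\mathcal Gg$ of mean zero.

The sum of $|1-w|^{-2}$ over the $m$-th roots of unity $w\ne1$ is $(m^2-1)/12$. Also $|1-w^k|\le\min\{2,k|1-w|\}$. Hence (4), the Cauchy–Schwarz inequality and Parseval's identity give

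$$\|\mathcal Gg\|_\infty\le2\|g\|_\infty+\frac ma\|g\|_2,\qquad \|(\mathcal Gg)_{\cdot-k}-\mathcal Gg\|_2\le3\Big(1+\frac ka\Big)\|g\|_2.\tag{7}$$

Put $(\mathcal Dr)_n=\sum_kh_kD_{n,k}r_{n-k}$. Then

$$\|\mathcal Dr\|_\infty\le N\|r\|_\infty,\qquad \|\mathcal Dr\|_2\le\sqrt{WE}\,\|r\|_\infty.$$

By (6) and (7), $\mathcal G\mathcal D$ has norm at most $1/3$ for the supremum norm. So $r=1-\mathcal G\mathcal Dr$ has a solution with $\frac12\le r_n\le\frac32$. This solution satisfies

$$\sum_kh_k(1-D_{n,k})r_{n-k}-r_n=c\quad\text{for all }n,\qquad c:=-\langle\mathcal Dr\rangle.\tag{8}$$

It remains to prove that $c>0$. Let $\rho_{n,k}=r_{n-k}/r_n-1\ge-2/3$. By (7),

$$\|\rho_{\cdot,k}\|_2\le9(1+k/a)\sqrt{WE}.$$

Periodicity gives $\langle\log(1+\rho_{\cdot,k})\rangle=0$. Since $0\le\rho-\log(1+\rho)\le3\rho^2$ for $\rho\ge-2/3$, it follows that $|\langle\rho_{\cdot,k}\rangle|\le3\langle\rho_{\cdot,k}^2\rangle$. Divide (8) by $r_n$ and average. Using $W\ge1$, we obtain

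$$\begin{aligned}c\,\langle1/r\rangle&=\sum_kh_k\big\langle\rho_{\cdot,k}-D_{\cdot,k}-D_{\cdot,k}\rho_{\cdot,k}\big\rangle\\&\ge-L-\frac E2-\frac72\sum_k|h_k|\langle\rho_{\cdot,k}^2\rangle\ \ge\ -L-300W^2E>0.\qquad\square\end{aligned}$$

The next lemma is the geometric core of the paper. It says that a non-Euclidean unit circle can be traversed so that the mean defect from its supporting lines is asymmetric in time at third order. The functional $\Lambda$ in the proof is a weak form of the Cartan tensor, whose vanishing characterizes Euclidean norms among smooth ones [3].

**Lemma 2.3.** *Suppose that $X$ is not a Hilbert space, and let $K>0$. Then there are a $1$-periodic family of norming pairs $(u(t),f(t))$ and constants $c_1,c_2\in\mathbb R$ and $c_3,C>0$ with the following properties. The function $D(t,s)=1-f(t)(u(t+s))$ is Borel, and for all $s,t\in\mathbb R$ and $m\in\mathbb N$,*

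$$\Big|\int_0^1D(t,s)\,dt-c_1s-c_2s^2+c_3s^3\Big|+\int_0^1D(t,s)^2\,dt\le\frac{c_3}K|s|^3+Cs^4,\tag{9}$$

$$D(t,s)\le C|s|,\qquad\frac1m\sum_{n=1}^mD\Big(t+\frac nm,s\Big)^2\le Cs^2\Big(|s|+\frac1m\Big).\tag{10}$$

*Proof.* By the Jordan–von Neumann theorem [11], the squared norm fails to be a quadratic form on some plane $Y\subset X$. By the Hahn–Banach theorem it suffices to work in $Y$, which we identify with $\mathbb R^2$. We may use any period $T$ in place of $1$, since rescaling time preserves the form of (9) and (10), with the same $K$.

**Step 1: the curves.** Put $e(\theta)=(\cos\theta,\sin\theta)$, $\nu(\theta)=\|e(\theta)\|$ and $U=e/\nu$. The map $U$ is Lipschitz, say with constant $L_0$. Near any $\theta_0$ we have

$$\nu(\theta)=\cos(\theta-\theta_0)\,g(\tan(\theta-\theta_0)),$$

where $g(t)=\|e(\theta_0)+te'(\theta_0)\|$ is convex. Hence the right derivative $\nu'$ exists everywhere, is right-continuous, and has bounded variation over a period. Put $q=\nu'/\nu$.

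Let $F(\theta)\in Y^*$ take the value $\nu(\theta)$ at $e(\theta)$ and the value $\nu'(\theta)$ at $e'(\theta)$. It is the subgradient of the norm at $e(\theta)$ that attains the directional derivative along $e'(\theta)$. Thus $(U(\theta),F(\theta))$ is a norming pair, and

$$F(\theta)\big(U(\theta+\delta)\big)=\frac{\nu(\theta)}{\nu(\theta+\delta)}\big(\cos\delta+q(\theta)\sin\delta\big).\tag{11}$$

Let $V<\infty$ be the variation of $F$ over a period, and let

$$\omega(s)=\sup_{|\theta-\theta'|\le s}\|F(\theta)-F(\theta')\|\le2.$$

Let $\Psi$ be the set of smooth $2\pi$-periodic functions $\psi$ with $0<\psi\le1$. Given $\psi\in\Psi$ and a choice of sign, put $v=\pm\sqrt\psi$ and solve $\dot\theta=v(\theta)$. The pairs $u(t)=U(\theta(t))$, $f(t)=F(\theta(t))$ have period $T=\int_0^{2\pi}\psi^{-1/2}d\theta$. Since $|\dot\theta|\le1$,

$$0\le D(t,s)\le\big(f(t)-f(t+s)\big)\big(u(t)-u(t+s)\big)\le L_0|s|\,J(t,s),$$

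where $J(t,s)=\|f(t)-f(t+s)\|\le\omega(|s|)$. Bounded variation gives

$$\int_0^TJ(t,s)\,dt\le V|s|,\qquad\sum_{n=1}^mJ\Big(t+\frac{nT}m,s\Big)\le V\Big(1+\frac{m|s|}T\Big).$$

These estimates prove (10). They also give $\int_0^TD(t,s)^2dt\le L_0^2V\omega(|s|)|s|^3$, a bound that does not depend on $\psi$.

**Step 2: the cubic term.** Let $\delta=\theta(t+s)-\theta(t)$. With all coefficients evaluated at $\theta(t)$, we have, uniformly in $t$,

$$\delta=vs+\tfrac14\psi's^2+\tfrac1{12}v\psi''s^3+O(s^4),$$

$$\log(\cos\delta+q\sin\delta)=q\delta-\tfrac12(1+q^2)\delta^2+\tfrac13q(1+q^2)\delta^3+O(\delta^4).$$

No derivative of $q$ is used here. Take logarithms in (11) and integrate over a period. The terms containing $\log\nu$ cancel. Since $v\,dt=d\theta$, the coefficient of $s^3$ in $\int_0^T\log(1-D(t,s))\,dt$ is $\pm\Lambda(\psi)$, where

$$\Lambda(\psi)=\frac1{12}\int_0^{2\pi}\big[q\psi''-3(1+q^2)\psi'+4q(1+q^2)\psi\big]\,d\theta .$$

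Choose the sign of $v$ so that this coefficient is $c_3:=|\Lambda(\psi)|$. For $0\le D\le\frac12$ we have $|D+\log(1-D)|\le D^2$. Hence, for suitable $c_1,c_2,C_\psi$ and small $|s|$,

$$\Big|\int_0^TD\,dt-c_1s-c_2s^2+c_3s^3\Big|+\int_0^TD^2\,dt\le2L_0^2V\omega(|s|)|s|^3+C_\psi s^4.\tag{12}$$

Since $D\le2$, this holds for all $s$ after enlarging $C_\psi$.

**Step 3: the choice of $\psi$.** If $\Lambda$ is unbounded on $\Psi$, choose $\psi$ with $|\Lambda(\psi)|>4KL_0^2V$. Then (12) gives (9).

Suppose instead that $\Lambda$ is bounded on $\Psi$. Every smooth periodic $\psi$ with $|\psi|\le1$ is three times the difference of $(2+\psi)/3\in\Psi$ and $2/3\in\Psi$. So the periodic distribution

$$12\Lambda=(q'+3q^2)'+4q(1+q^2)$$

is a finite measure. It follows that $q'+3q^2$, and hence $q'$, is a bounded function. Being right-continuous, $q$ is then Lipschitz. Thus $F$ is Lipschitz, and the right side of (12) is at most a constant times $s^4$. In this case any $\psi\in\Psi$ with $\Lambda(\psi)\ne0$ gives (9).

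If there were no such $\psi$, then $q''+6qq'+4q(1+q^2)=0$ in the sense of distributions. This gives first $q\in C^1$ and then $q\in C^2$. Consequently

$$(\nu^2)'''+4(\nu^2)'=2\nu^2\big(q''+6qq'+4q(1+q^2)\big)=0.$$

So $\nu^2$ would be a linear combination of $1$, $\cos2\theta$ and $\sin2\theta$. The squared norm would then be a quadratic form on $Y$, a contradiction. □

For the last lemma, let $\phi=\frac12\|\cdot\|^2$ and choose a subgradient $j(x)\in\partial\phi(x)$ for each $x$. Put

$$B(y,x)=\phi(y)-\phi(x)-j(x)(y-x),\qquad d(x,y)=B(x,y)+B(y,x).$$

For $x,y\ne0$,

$$B(y,x)=\frac12\big(\|x\|-\|y\|\big)^2+\|x\|\|y\|\Big(1-\frac{j(x)}{\|x\|}\Big(\frac y{\|y\|}\Big)\Big).\tag{13}$$

The passage from approximate symmetry to a quasi-triangle inequality is familiar from the engulfing property in Monge–Ampère theory [7]. We include a proof for our setting.

**Lemma 2.4.** *Let $X$ be quasi-symmetric with constant $C_0$. Then:*

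1. *$B(y,x)\le C_0B(x,y)$ for all $x,y$.*
2. *There is $\ell>0$ such that $d(w_0,w_k)\le(2k)^\ell\sum_{i=1}^kd(w_{i-1},w_i)$ for all $k\ge1$ and all $w_0,\dots,w_k\in X$.*
3. *If $\|x\|,\|y\|\le R$ with $R>0$, then $B(y,x)\ge\frac{R^2}2\big(\frac{\|x-y\|}{3R}\big)^{1+C_0}$.*

*Proof.* Part (1) follows from (13), and is trivial if $x$ or $y$ is zero.

The function $g(t)=B(x+t(y-x),x)$ is convex. For almost all $t>0$,

$$tg'(t)=d(x+t(y-x),x)\le(1+C_0)g(t).$$

So $g(t)/t^{1+C_0}$ is nonincreasing. In (3) we may assume $x\ne y$. Taking $t=3R/\|x-y\|>1$, we have $g(t)\ge R^2/2$ by (13), and (3) follows.

For $w=(y+z)/2$, the same monotonicity gives

$$B(y,x)+B(z,x)\ge\phi(y)+\phi(z)-2\phi(w)\ge B(z,w)\ge\frac{B(w,z)}{C_0}\ge\frac{B(y,z)}{2^{1+C_0}C_0}.$$

Thus $d(y,z)\le C_1(d(y,x)+d(x,z))$ for a constant $C_1>1$. Repeated bisection of the chain proves (2) with $\ell=\log_2C_1$. □

## 3. Main Results

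**Condition 3.1.**

(A1) $X$ is a real Banach space with $\dim X\ge2$.

(A2) $\Phi_1,\dots,\Phi_m:X\to X$ are quasi-nonexpansive and have a common fixed point, and each $I-\Phi_i$ is demiclosed at zero.

(A3) $0<\mu<1$, $\mu\le\lambda\le1$ and $0<\beta<1$.

**Algorithm 3.2.** Take $x_0,x_1\in X$. For $n\ge1$, let $i(n)=((n-1)\bmod m)+1$.

*Step 1:* Compute
$$y_n=x_n+\lambda(x_n-x_{n-1}),\qquad z_n=\Phi_{i(n)}y_n.$$

*Step 2:* Compute
$$x_{n+1}=(1-\beta)\big(x_n+\mu(x_n-x_{n-1})\big)+\beta z_n.\tag{14}$$

We call a triple *stable* in $X$ if $x_n\to0$ for every finite family of linear operators of norm less than $1$ and all $x_0,x_1$. We call it *explosive* in $X$ if some finite family of rank-one linear operators of norm less than $1$ has a nonzero orbit satisfying $x_{n+m}=R^mx_n$ for all $n$, with $R>1$. The relaxation threshold of $X$ is

$$\beta_X(\mu,\lambda)=\inf\{\beta\in(0,1):(\mu,\lambda,\beta)\text{ is not stable in }X\}.$$

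**Remark 3.3.** (R1) Linear operators of norm less than $1$ satisfy (A2), with $0$ as their only fixed point. An explosive orbit is unbounded, so it does not converge weakly.

(R2) Let $S$ be the shift $(Sz)_n=z_{n-1}$. If $(z_n)_{n\in\mathbb Z}$ is bounded as $n\to-\infty$, then $x=\beta S\,Q(S)^{-1}z$ is the unique solution of (14) on $\mathbb Z$ with the same property. For this solution, $y=h*z$.

Every orbit of Algorithm 3.2 has this form. To see this, put $x_n=0$ for $n<0$ and define $z_n$ for $n\le0$ by (14). Then $z_n=0$ for $n<-1$. Since $Q(1)=\beta$, the sequence $x$ is also a convolution of $z$ with a summable sequence of sum $1$.

(R3) Formula (5) can be rewritten as

$$\Delta=(1-\beta)(1-\mu)^2-\beta\big[(1-\beta)\mu(1+\mu)+\beta\lambda(1+\lambda)\big]\ge(1-\beta)(1-\mu)^2-2\beta.$$

Hence $\beta_P(\mu)\le\beta_H(\mu,\lambda)$.

**Lemma 3.4.** *Let $u_n\in X$, $f_n\in X^*$ and $r_n>0$ be $m$-periodic, with $\|u_n\|=1$ and $\|f_n\|\le1$. If*

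$$\sum_kh_kf_n(u_{n-k})r_{n-k}>r_n\quad\text{for all }n,$$

*then the triple is explosive. In particular, the triple is explosive if the numbers $D_{n,k}=1-f_n(u_{n-k})$ satisfy (6).*

*Proof.* The finitely many strict inequalities persist when $h_k$ is replaced by $h_kR^{-k}$, with $R>1$ close to $1$. Put $z_n=R^nr_nu_n$, and let $x$ and $y=h*z$ be as in (R2). Then $f_n(y_n)>R^nr_n=\|z_n\|$. The operators

$$\Phi_nw=\frac{f_n(w)}{f_n(y_n)}\,z_n$$

are $m$-periodic in $n$, have rank one and norm less than $1$, and satisfy $\Phi_ny_n=z_n$. So $(x_n)$ is an orbit of Algorithm 3.2, and $x_{n+m}=R^mx_n$. It is nonzero because $y_n\ne0$. The last assertion follows from Lemma 2.2. □

The next proposition fixes the two reference values. It uses the standard small-gain, positivity and rotation arguments (compare [5, 6, 10]) and is included for completeness.

**Proposition 3.5.** *A triple with $\beta\le\beta_0$ is stable in every $X$. In a Hilbert space, a triple is stable if $\beta\le\beta_H$ and explosive if $\beta>\beta_H$.*

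*Proof.* In both stability statements, convolution with $h$ has norm at most $1$ on $\ell_2(\mathbb Z;X)$. For $\beta\le\beta_0$ this holds because $\sum|h_k|=1$. In a Hilbert space with $\beta\le\beta_H$, it follows from Lemma 2.1(2) and Parseval's identity. Let $\varrho=\max_i\|\Phi_i\|<1$. Since $y_n$ depends only on earlier terms of $z$, (R2) gives

$$\sum_{n=1}^{n'}\|y_n\|^2\le\|z_{-1}\|^2+\|z_0\|^2+\varrho^2\sum_{n=1}^{n'}\|y_n\|^2\qquad(n'\ge1).$$

Hence $y_n\to0$, so $z_n\to0$ and $x_n\to0$.

If $\beta>\beta_H$, then $|H(e^{-2\pi i/m})|>1$ for large $m$, by Lemma 2.1(2). Identify a Euclidean plane in $X$ with $\mathbb C$. Apply Lemma 3.4 with $u_n=e^{2\pi in/m}$, $r_n=1$, and $f_n$ a norming functional of $(h*u)_n$. □

**Proposition 3.6.** *Suppose that $X$ is not a Hilbert space, and let $W\ge1$ and $\gamma>0$. There is $\delta>0$ such that every triple satisfying*

$$a\ge1,\qquad\sum_k|h_k|(1+k/a)^4\le W,\qquad M_3\ge\gamma,\qquad|M_2|\le\delta$$

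*is explosive in $X$.*

*Proof.* Apply Lemma 2.3 with $K=600W^3/\gamma$. Choose $\epsilon_0\in(0,1)$, and then $\delta>0$, such that

$$2CW\epsilon_0+W\sqrt{2C\epsilon_0}\le\frac13,\qquad300CW^3\epsilon_0\le\frac{c_3\gamma}4,\qquad|c_2|\delta<\frac{c_3\gamma\epsilon_0}8.\tag{15}$$

Given a triple as in the statement, let $m=\lceil a/\epsilon_0\rceil$ and $\epsilon=a/m$. Then $\epsilon_0/2\le\epsilon\le\epsilon_0$ and $1/m\le\epsilon$. For a phase $\xi\in[0,1]$, put

$$f_n=f\Big(\xi+\frac nm\Big),\qquad u_n=u\Big(\xi+\frac{n+a}m\Big).$$

Then $D_{n,k}=1-f_n(u_{n-k})=D(\xi+n/m,s_k)$, where $s_k=\epsilon(1-k/a)$.

By (10), $N\le CW\epsilon$ and $E\le2CW\epsilon^3$. So the first inequality of (6) holds for every $\xi$, by (15).

For the second inequality we average over $\xi$. Using (9), $M_1=0$ and (15), we get

$$\begin{aligned}\int_0^1(L+300W^2E)\,d\xi&\le\sum_kh_k\big(c_1s_k+c_2s_k^2-c_3s_k^3\big)+300W^2\sum_k|h_k|\Big(\frac{c_3}K|s_k|^3+Cs_k^4\Big)\\&\le c_2M_2\epsilon^2-c_3M_3\epsilon^3+\frac{c_3\gamma}2\epsilon^3+300CW^3\epsilon^4\\&\le\epsilon^2\Big(|c_2|\delta-\frac{c_3\gamma\epsilon}4\Big)<0 .\end{aligned}$$

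Hence both inequalities of (6) hold for some $\xi$, and Lemma 3.4 applies. □

**Theorem 3.7.** *Let $X$ be a real Banach space whose norm is not induced by an inner product.*

1. *For all $0<\mu<1$ and $\mu\le\lambda\le1$, every triple sufficiently close to $(\mu,\lambda,\beta_H(\mu,\lambda))$ is explosive in $X$. In particular, $\beta_X(\mu,\lambda)<\beta_H(\mu,\lambda)$.*
2. *There are $\kappa\in(0,\frac12)$ and $\mu_0\in(0,1)$, depending only on $X$, with the following property. Whenever $\mu_0\le\mu<1$ and $\mu\le\lambda\le1$, the triple $(\mu,\lambda,\kappa(1-\mu)^2)$ is explosive in $X$, and $\kappa(1-\mu)^2<\beta_P(\mu)$.*

*Proof.* (1) At $\beta=\beta_H$, Lemma 2.1(3) gives $M_2=0$, $a>1$ and $M_3>0$. By Lemma 2.1(1), all quantities in Proposition 3.6 are continuous in the triple. So its hypotheses hold in a neighbourhood, with fixed $W$ and $\gamma$.

(2) Let $\sigma=1-\mu\le\frac14$ and $\beta=\kappa\sigma^2$, where $\frac13\le\kappa\le\frac12$. Since $(1-\beta)\sigma\le1-\alpha\le\sigma$, we have $1/a\le\sigma$.

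Also $\beta>(1-\mu)^2/(1+\mu)^2$, so the roots $t_1,t_2$ are non-real and have modulus $\sqrt b\le\sqrt\mu$. The coefficient of $w^k$ in $1/Q$ therefore has modulus at most $(k+1)\mu^{k/2}$. It follows that

$$|h_k|\le3\beta k\mu^{k/2-1}\le2\sigma^2ke^{-\sigma k/2}.$$

Consequently

$$\sum_k|h_k|(1+k/a)^4\le2\sigma\sum_k(\sigma k)(1+\sigma k)^4e^{-\sigma k/2}\le W$$

for an absolute constant $W$.

Let $\delta$ be given by Proposition 3.6 for this $W$ and $\gamma=\frac12$. Fix $\kappa$ with $0<1-2\kappa<\min\{\delta,\frac16\}$. By (5) and Lemma 2.1(3), as $\mu\to1$ we have, uniformly in $\lambda\in[\mu,1]$,

$$a\to\infty,\qquad M_2\to1-2\kappa\in(0,\delta),\qquad M_3\to1-3(1-2\kappa)>\tfrac12 .$$

Thus the triple is explosive for all $\mu$ close to $1$. Finally, $\beta_P(\mu)/(1-\mu)^2\to\frac12>\kappa$. □

**Corollary 3.8.** *For a real Banach space $X$ with $\dim X\ge2$, the following are equivalent.*

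1. *$X$ is a Hilbert space.*
2. *$\beta_X(\mu,\lambda)=\beta_H(\mu,\lambda)$ for some, or equivalently for all, $0<\mu<1$ and $\mu\le\lambda\le1$.*
3. *Every triple in the range (3) of Patel and Shukla is stable in $X$.*
4. *The triple $(\mu,\mu,\frac12)$ is stable in $X$ for every $\mu\in(0,\frac13)$.*

*Proof.* For $\lambda=\mu$ and $\beta=\frac12$, formula (5) gives $\Delta=(1-3\mu)/2$. In a Hilbert space, statements 2–4 follow from Proposition 3.5 and (R3). In any other space, statements 2 and 4 fail by Theorem 3.7(1), and statement 3 fails by Theorem 3.7(2) with $\lambda=1$. □

We now know that $\beta_0\le\beta_X\le\beta_H$, and which spaces attain the upper bound. The next theorem identifies those that attain the lower bound.

**Theorem 3.9.** *Let $X$ be a real Banach space with $\dim X\ge2$, and fix $0<\mu<1$ and $\mu\le\lambda\le1$. Then $\beta_X>\beta_0$ if and only if $X$ is quasi-symmetric. More precisely:*

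1. *If $X$ is not quasi-symmetric, then $(\mu,\lambda,\beta)$ is explosive for every $\beta\in(\beta_0,1)$.*
2. *If $X$ is quasi-symmetric, there is $\beta_1\in(\beta_0,1)$, depending only on $\mu,\lambda,C_0$, such that $(\mu,\lambda,\beta)$ is stable for every $\beta\in(0,\beta_1)$. Suppose in addition that $X$ is reflexive and has Opial's property. Then, for these $\beta$ and every family satisfying (A2), Algorithm 3.2 converges weakly to a common fixed point.*

*Proof.* (1) By Lemma 2.1(4), $h_{k_0}<0$ for some $k_0$. Fix $m$ so large that

$$\bar h:=\sum_{k\equiv k_0\ (\mathrm{mod}\ m)}h_k<0,$$

and let $W=\sum_k|h_k|(1+k/a)^4$. Let $t\in(0,1)$. Since $X$ is not quasi-symmetric, there are norming pairs $(u,f)$ and $(u',f')$ with

$$\eta:=1-f(u')\in(0,2],\qquad1-f'(u)\le t^2\eta .$$

With congruences taken modulo $m$, define

$$u_n=\begin{cases}u',&n\equiv0,\\u,&\text{otherwise},\end{cases}\qquad f_n=\begin{cases}(1-t)f'+tf,&n\equiv k_0,\\f',&\text{otherwise}.\end{cases}$$

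Then $D_{n,k}=1-f_n(u_{n-k})$ equals $t\eta$ if $n\equiv k\equiv k_0$, and lies in $[0,t^2\eta]$ otherwise. Hence

$$2N+\frac ma\sqrt{WE}\le2Wt\Big(2+\frac ma\Big),\qquad L+300W^2E\le t\eta\Big(\frac{\bar h}m+Wt+600W^3t\Big).$$

For small $t$, (6) holds and Lemma 3.4 applies.

(2) Write $1/(1-H(w))=\sum_{k\ge0}G_kw^k$. By (4), $G_0=1$ and

$$G_k=\beta(1+\alpha+\dots+\alpha^{k-1})+\beta\lambda\alpha^{k-1}\qquad(k\ge1).$$

So $\beta\le G_k\le1+1/a$ and $G_k\to1/a$. With $\ell$ from Lemma 2.4 and $h_k^-=\max\{-h_k,0\}$, put

$$c(\beta)=\frac{\beta\min\{h_1,h_2\}}{1+C_0}-\Big(1+\frac1a\Big)\sum_kh_k^-\,k(4k)^\ell .$$

By Lemma 2.1, $c$ is continuous on $(0,1)$ and positive on $(0,\beta_0]$. Hence it is positive on $(0,\beta_1)$ for some $\beta_1>\beta_0$. Fix such a $\beta$. In particular, $h_1,h_2>0$.

Let the family satisfy (A2), and let $x^\dagger$ be a common fixed point. Translate so that $x^\dagger=0$, and extend the orbit as in (R2). Put

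$$p_n=\phi(y_n)-\phi(z_n),\qquad e_n=d(z_{n-1},y_n)+d(z_{n-2},y_n),\qquad g_n=\sum_kh_kB(z_{n-k},y_n).$$

These numbers vanish for $n<-1$, and $p_n\ge0$ for $n\ge1$. Since $y=h*z$ and $\sum h_k=1$, we have $g_n=\sum_kh_k\phi(z_{n-k})-\phi(y_n)$. Therefore

$$\phi(z_n)-\sum_kh_k\phi(z_{n-k})=-(g_n+p_n),$$

and inverting this convolution gives

$$\phi(z_n)=-\sum_{i\le n}G_{n-i}(g_i+p_i).\tag{16}$$

For $k\ge2$, apply Lemma 2.4(2) to the chain $y_n,z_{n-2},y_{n-1},z_{n-3},\dots,z_{n-k}$, which has fewer than $2k$ links. We obtain

$$B(z_{n-k},y_n)\le(4k)^\ell\sum_{i=0}^{k-1}e_{n-i},\tag{17}$$

and this is trivial for $k=1$. Together with Lemma 2.4(1), it yields

$$g_n\ge\frac{\min\{h_1,h_2\}}{1+C_0}\,e_n-\sum_kh_k^-(4k)^\ell\sum_{i=0}^{k-1}e_{n-i}.$$

Substituting into (16), we find for $n\ge1$ that

$$\phi(z_n)+c(\beta)\sum_{i\le n}e_i+\beta\sum_{i=1}^np_i\le\Big(1+\frac1a\Big)\big(|p_{-1}|+|p_0|\big).\tag{18}$$

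If the $\Phi_i$ are linear with norms at most $\varrho<1$, then $p_n\ge(1-\varrho^2)\phi(y_n)$ for $n\ge1$. So (18) gives $y_n\to0$, and hence $z_n\to0$ and $x_n\to0$. This proves stability.

For a general family, (18) shows that $(z_n)$ is bounded and that $\sum e_n$ and $\sum|p_n|$ are finite. By (17), $\sum|g_n|$ is finite too. Dominated convergence in (16) shows that $\lim_n\|z_n-x^\dagger\|$ exists, and this holds for every common fixed point $x^\dagger$.

The sequence $y=h*z$ is bounded and $e_n\to0$. So Lemma 2.4(3) gives $z_n-z_{n-1}\to0$. By (R2), it follows that $x_n-z_n\to0$ and $y_n-z_n\to0$.

Suppose that $z_{n_j}\rightharpoonup x^*$. For a fixed index $i$, choose $n_j'\in[n_j,n_j+m)$ with $i(n_j')=i$. Then $y_{n_j'}\rightharpoonup x^*$ and $y_{n_j'}-\Phi_iy_{n_j'}\to0$, so $\Phi_ix^*=x^*$. Thus all weak sequential cluster points of $(z_n)$ are common fixed points. By Opial's property there is at most one. By reflexivity, $(z_n)$ converges weakly, and $(x_n)$ has the same weak limit. □

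## 4. Examples

We first give spaces whose threshold lies strictly between the two bounds, and then spaces that attain the lower bound. The last two examples concern the size of the family and the use of duality mappings.

**Example 4.1.** Let $X=L_p$ with $1<p<\infty$, $p\ne2$ and $\dim X\ge2$. For norming pairs $(u,f)$ and $(u',f')$,

$$1-f(u')=\int b_p(u',u),\qquad b_p(s,t)=\frac{|s|^p}p+\frac{p-1}p|t|^p-s|t|^{p-1}\operatorname{sgn}t .$$

The ratio $b_p(s,1)/b_p(1,s)$ is continuous for $s\ne1$. It tends to $1$ as $s\to1$ and to $1/(p-1)$ as $|s|\to\infty$, so it is bounded. By homogeneity, $X$ is quasi-symmetric (see also [12, 16]). Theorems 3.7 and 3.9 give

$$\beta_0<\beta_{L_p}<\beta_H .$$

The spaces $\ell_p$ have Opial's property, so Algorithm 3.2 converges weakly there under (A2) for all $\beta<\beta_1$. Nevertheless, the range (3) contains explosive triples for every $p\ne2$, however close $p$ is to $2$.

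**Example 4.2.** On $\mathbb R^2$, consider the Day–James norm

$$\|(s_1,s_2)\|=\begin{cases}(s_1^2+s_2^2)^{1/2},&s_1s_2\ge0,\\(s_1^4+s_2^4)^{1/4},&s_1s_2\le0.\end{cases}$$

This plane is uniformly convex and uniformly smooth. For $t>0$, take the norming pairs

$$u=f=\frac{(1,t^2)}{(1+t^4)^{1/2}},\qquad u'=\frac{(1,-t)}{(1+t^4)^{1/4}},\qquad f'=\frac{(1,-t^3)}{(1+t^4)^{3/4}}.$$

As $t\to0$, we have $1-f(u')\sim t^3$ and $1-f'(u)\sim\frac54t^4$. So the plane is not quasi-symmetric, and $\beta_X=\beta_0$. If $\mu>\frac12$, then $(1+\mu)^2>2+(1-\mu)^2$, and hence $\beta_0<\beta_P(\mu)$. In this plane, the range (3) therefore contains explosive triples for every $\mu\in(\frac12,1)$.

The same holds for every polygonal norm on $\mathbb R^2$. Let $f$ expose a vertex $u$ of the unit ball, and let $u'$ be the midpoint of an adjacent edge. Then $f'(u)=1>f(u')$. Polygonal norms approximate the Euclidean norm, so $\beta_X$ does not depend continuously on the norm.

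**Example 4.3.** A single linear mapping cannot produce the divergence below $\beta_H$ in Theorem 3.7. Let $m=1$, let $\Phi$ be linear with $\|\Phi\|<1$, and let $\beta\le\beta_H$. By Lemma 2.1(2) and the maximum principle, $|H|\le1$ on the closed unit disc. So $Q(w)I-P(w)\Phi$ is invertible on the complexification of $X$ for all $w$ in a neighbourhood of that disc.

By (2), the series $\big(Q(w)I-P(w)\Phi\big)\sum_{n\ge0}x_nw^n$ is a polynomial. Hence $\sum x_nw^n$ has radius of convergence greater than $1$, and $x_n\to0$ in every Banach space. For linear mappings, it is thus the passage to finite families made in [18] that detects the geometry of the space.

**Example 4.4.** Let $X$ be smooth, strictly convex and reflexive, but not a Hilbert space. Then the duality mapping $j:X\to X^*$ is a norm-preserving bijection. A common way to transfer (2) to $X$ is to form all affine combinations between the images under $j$, and to assume $B(x^\dagger,\Phi_ix)\le B(x^\dagger,x)$ for fixed points $x^\dagger$.

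This version also fails on the range (3). Apply Theorem 3.7(2) to $X^*$ to obtain linear operators $T_i$ of norm at most $\varrho<1$, and put $\Phi_i=j^{-1}T_ij$. Then $\|\Phi_ix\|\le\varrho\|x\|$, so $0$ is the only fixed point and $I-\Phi_i$ is demiclosed at zero. The Bregman condition holds because $B(0,x)=\frac12\|x\|^2$. For suitable starting points, $(j(x_n))$ is the explosive orbit in $X^*$, so $(x_n)$ is unbounded.

## Conclusion

Among real Banach spaces of dimension at least two, the fixed point part of the method of Patel and Shukla converges on their whole parameter range only in Hilbert spaces. Any extension of that iteration to another norm must shrink the range, even for linear strict contractions. For constant inertial parameters $0<\mu<1$ and $\mu\le\lambda\le1$, the relaxation threshold is largest exactly in Hilbert spaces, and smallest exactly in the spaces that are not quasi-symmetric. In the remaining spaces, which include $L_p$ for $1<p<\infty$, $p\ne2$, it lies strictly between the two bounds. We have not determined its exact value there.

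## Data Availability

No data were used.
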